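# Mutual Information Is the Only Size-Based Cluster Validity Index Free of Cluster-Number and Ground Truth Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An external *cluster validity index* (CVI) scores a clustering against a ground truth partition. Splitting clusters at random adds no information, yet many indices reward or penalize it (*NC bias*), and their reaction may change with the ground truth (*GT bias*). Lei et al. explained GT bias for the Rand index, observed it for the adjusted Rand index, and left indices not based on pair counting for future work.

We determine which indices avoid both biases among all *size-based* indices. These are arbitrary functions of the class sizes, the cluster sizes and the cell sizes of the contingency table. They include every pair-counting index and the usual Shannon and generalized entropy indices, with or without adjustment for chance. We prove that a uniformly continuous size-based index has a constant baseline and no GT bias if and only if it is a continuous function of Shannon's mutual information. Likewise, every continuous size-based index that obeys the data processing inequality is a nondecreasing function of mutual information. No additivity, chain rule, sum form or smoothness is assumed, and the results hold for each fixed distribution of two or more classes.

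Both results come from a matching theorem. Any two clusterings with equal mutual information can be split at random into $O(n)$ clusters, and then altered on an $O(1/\log n)$ fraction of the objects, so that all their cluster sizes and cell sizes coincide exactly. This rate is optimal. We also give a finite-sample version of the characterization.

**Keywords:** External Cluster Validity Indices, Ground Truth Bias, Mutual Information, Axiomatic Characterization

## 1. Introduction

External CVIs are routinely used to choose among candidate partitions with different numbers of clusters. The user then needs to know how much of a score reflects agreement with the ground truth and how much reflects the number of clusters alone. A direct test is to split clusters by coin flips and watch the score. It may increase (NCinc), decrease (NCdec) or stay the same (NCneu).

Lei et al. [1] discovered that the outcome of this test can depend on the ground truth, and called the effect GT bias. For the *Rand index* (RI) and purely random candidates, they showed that the quadratic entropy of the ground truth decides the outcome. They also reported an unexplained experiment in which the *adjusted Rand index* (ARI) [2] has GT bias. So adjustment for chance is not a cure, and it is natural to ask which indices, present or future, are free of the problem. Two examples introduce our answer.

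### 1.1. Example 1 - Why the ARI has GT bias

Let $P_{ij}$ be the fraction of objects in class $i$ and cluster $j$, with row sums $p_i$ and column sums $q_j$. Put $a=\sum_i p_i^2$, $b=\sum_j q_j^2$ and $t=\sum_{ij}P_{ij}^2$. In the limit of many objects,
$$\mathrm{ARI}=\frac{t-ab}{(a+b)/2-ab}.$$
Splitting cluster $j$ at random lowers $b$ by some $\varepsilon>0$ and lowers $t$ by $\varepsilon\pi$, where $\pi=\sum_i(P_{ij}/q_j)^2$. The numerator falls by $\varepsilon(\pi-a)$ and the denominator, which stays positive, by $\varepsilon(\frac12-a)$. Hence the ARI increases exactly when
$$\pi<a+(\tfrac12-a)\,\mathrm{ARI}.$$
The experiment in [1, Section 7] isolates one class and splits the remaining 80% of the objects at random. For its first ground truth the two sides of this inequality are $0.253$ and $0.266$. For its second they are $0.333$ and $0.321$. This explains the observed change from NCinc to NCdec.

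### 1.2. Example 2 - What neutrality forces

Take 16 objects in four classes of four, and two candidates with contingency tables
$$\begin{pmatrix}2&2&0&0&0\\2&0&2&0&0\\2&0&0&2&0\\2&0&0&0&2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}4&0\\4&0\\0&4\\0&4\end{pmatrix}.$$
The left candidate sorts half of the objects perfectly and lumps the rest together. The right one merges the classes in pairs.

On the left, divide the first column into two equal parts. On the right, divide the first column into two equal parts and the second into four. Both tables now have cluster sizes $4,4,2,2,2,2$, four cells of size 2, and eight cells of size 1. An index that sees only these sizes, and is neutral to splitting, must therefore give the two original candidates the same score. Both have mutual information equal to one bit.

We show that the same thing happens, up to an arbitrarily small perturbation, for *every* pair of candidates with equal mutual information. Our contributions are the following.

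1. We prove this matching theorem and show that its rate is optimal (Theorems 1 and 2).
2. We characterize the uniformly continuous size-based indices with a constant baseline and no GT bias. They are the continuous functions of mutual information (Theorem 3).
3. We characterize mutual information by size dependence, continuity and data processing alone (Theorem 4).
4. We show that a uniformly continuous size-based index whose bias never reverses is a function of mutual information plus a term that vanishes under fine splitting (Theorem 5).
5. We prove a version of Theorem 3 for finitely many objects and approximately unbiased indices (Theorem 6).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 presents the matching theorem and Section 5 its consequences. Section 6 shows that the hypotheses are needed, and Section 7 concludes. Proofs are in Appendix A.

## 2. Related Work

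We group the relevant work under four headings.

**NC bias.** Adjustment for chance removes the trend of an index on purely random candidates. It was developed for the RI by Hubert and Arabie [2], for Shannon indices by Vinh et al. [3], and for generalized entropies by Romano et al. [4]. Jerdee et al. [5] showed that symmetric normalization of mutual information introduces a bias of its own. Gates [6] and Tiffeau-Mayer [7] place the pair-counting and information-theoretic families in common frameworks. These works study particular formulas or families of formulas. Our results concern all functions of the sizes.

**GT bias.** The notion is due to Lei et al. [1], whose theory covers the RI and four transforms of it, for candidates independent of the ground truth. Gösgens et al. [8] extended that analysis to general pair-counting indices, again under independence, and formalized the constant baseline property. The ARI has that property, so Example 1 lies outside both analyses.

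**Axiomatic characterizations.** Meilă [9] characterized the variation of information using additivity axioms. The classical characterizations of entropy use additivity, recursivity or a sum form [10], and Fullwood's characterization of mutual information [11] uses strong additivity.

Two results are closer to ours. Jiao et al. [12] obtain mutual information from a data processing axiom on the class variable. They assume that the measure is a difference of Bayes risks, hence a sum over clusters, and they need at least three classes. Frankel and Volij [13] characterize the mutual information ordering by ordinal axioms. Their school division property plays the role of our data processing assumption. They also assume a separability axiom and invariance under division of classes. We use none of these further assumptions. Their place is taken by dependence on sizes, a property that the indices above already have.

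**Techniques.** We spread cluster sizes almost uniformly on a logarithmic scale, so that rescaling them is hard to detect. This idea, with its $1/\log n$ error, underlies the embezzling states of van Dam and Hayden [14]. By itself it makes the size distributions of *any* two candidates approximately equal. Our task is to make them exactly equal, and that is where mutual information enters. Example 2 resembles Meshalkin's isomorphism between Bernoulli schemes of equal entropy [15]. We also use systematic rounding [16] and McShane's extension formula [17].

## 3. Notation and Definitions

### 3.1. Notation

Logarithms are to base 2, and $H$ is Shannon entropy. For a nonnegative vector $v$, its *mass* or *size* $|v|$ is the sum of its entries. The unit vectors of $\mathbb R^r$ are $e_1,\dots,e_r$.

Fix class proportions $p=(p_1,\dots,p_r)$ with $r\ge2$ and $p_{\min}=\min_ip_i>0$. A *table* is a nonnegative matrix with $r$ rows, finitely many columns and row sums $p$. We ignore zero columns and the order of the columns, and write $\mathcal T(p)$ for the set of tables. Column $j$ of $P$ is $P_j$, its size is $q_j=|P_j|$, and its *composition* is $z_j=P_j/q_j$, with entries $z_{ij}$. The mutual information is
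$$I(P)=H(p)-\sum_jq_jH(z_j)=H(p)-\sum_jq_j\log q_j+\sum_{ij}P_{ij}\log P_{ij}.\tag{1}$$

An *index* is a function $f:\mathcal T(p)\to\mathbb R$. An index defined for several $p$ may depend on $p$ in any way. Working with proportions corresponds to the limit of many objects. Section 5.3 treats a finite number $N$ of objects.

The distance $d(P,Q)$ is the minimum of
$$\tfrac12\|P-Q\|_1=1-\sum_{ij}\min(P_{ij},Q_{ij})$$
over all ways of ordering the columns and padding with zero columns. It is a metric, and equals the least fraction of objects that must change cluster to turn $P$ into $Q$.

### 3.2. Definitions

**Definition 1.** The *profile* of a table consists of the multiset of its positive column sums and the multiset of its positive entries. An index is *size-based* if it takes equal values on tables in $\mathcal T(p)$ with equal profiles.

Every pair-counting index is size-based, including the 26 listed in [1]. So are mutual information, its usual normalizations, the variation of information, and their Havrda–Charvat versions. Adjusting or standardizing under the permutation model preserves the property, because the null mean and variance depend only on the margins. Set-matching scores such as purity are in general not size-based.

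**Definition 2.** A *splitting scheme* $\theta$ assigns a probability vector $(\theta_{j1},\dots,\theta_{jm_j})$ to each cluster $j$. The *splitting* $P^\theta$ is the table with columns $\theta_{jk}P_j$.

Thus $P^\theta$ is the expected table when each object of cluster $j$ independently joins piece $k$ with probability $\theta_{jk}$. By (1), $I(P^\theta)=I(P)$.

**Definition 3.** The *NC status* of $f$ at $(P,\theta)$ is NCinc, NCdec or NCneu according as $f(P^\theta)-f(P)$ is positive, negative or zero. The index has *GT bias* if some scheme $\theta$ has different statuses at two tables with the same column sums. It has a *constant baseline* if $f(pq^{\mathsf T})$ does not depend on the probability vector $q$.

Two tables with the same column sums describe one candidate compared with two ground truths. The random candidates of [1] are the splittings of the one-cluster partition, and the ARI experiment of [1] splits a two-cluster partition. As in [1], a change between NCneu and a strict status counts as GT bias.

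**Definition 4.** An index is *stable* if it is uniformly continuous with respect to $d$.

Stability says that moving a small fraction of the objects has a small effect on the score. The RI, the ARI and the Jaccard index are stable. So is mutual information, by the following standard bound.

**Lemma 1.** *If $d(P,Q)=\delta$, then $|I(P)-I(Q)|\le\delta\log r+H(\delta,1-\delta)$.*

## 4. Matching the Profiles of Two Candidates

We now state the general form of Example 2.

**Theorem 1.** *Let $n\ge2$ be real, and let $P,P'\in\mathcal T(p)$ have at most $\sqrt n$ columns. Put*
$$\delta_n=\frac1{p_{\min}}\left(|I(P)-I(P')|+\frac{420\,r^2}{\log n}\right).$$
*There are splittings $Q$ of $P$ and $Q'$ of $P'$, and tables $T,T'\in\mathcal T(p)$, all with at most $2n$ columns, such that:*

1. *$T$ and $T'$ have exactly the same profile;*
2. *$d(Q,T)\le\delta_n$ and $d(Q',T')\le\delta_n$;*
3. *if $N/n$ and all the $Np_i$ are integers, then $NT$ and $NT'$ are integer matrices.*

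Conversely, mutual information is unchanged by splitting, determined by the profile, and stable. So two tables can be brought to the same profile by splitting and arbitrarily small perturbations *if and only if* their mutual informations are equal.

The idea of the proof is as follows. On a logarithmic scale, passing from an object's cluster to its cell shifts the size down by $Y=-\log z_{ij}$. The mean shift is $H(p)-I(P)$. If the log-sizes of the clusters are spread over a window of length $L$, then two shifts with the same mean produce cell size distributions that differ only at second order. This difference can be cancelled exactly by extra clusters, each made of two equal cells, with total mass $O(1/L)$. A rounding argument turns this identity between measures into an identity between finite tables.

The logarithmic rate cannot be improved.

**Theorem 2.** *Let $p$ be uniform on ten classes. There are $P,P'\in\mathcal T(p)$ with $I(P)=I(P')$, and $\kappa>0$, with the following property for all large $C$. If two tables with the same profile and at most $C$ columns lie within distance $\delta$ of splittings of $P$ and $P'$ respectively, then $\delta\ge\kappa/\log C$.*

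## 5. Indices Without Ground Truth Bias

We first treat indices with no bias, then indices whose bias has a fixed direction, and finally finite samples.

### 5.1. The General Case

The next theorem is our main result.

**Theorem 3.** *For a stable size-based index $f$ on $\mathcal T(p)$, the following are equivalent:*

1. *$f$ has a constant baseline and no GT bias;*
2. *$f$ is NCneu for every table and every splitting scheme;*
3. *$f(P)=g(I(P))$ for all $P$, for some continuous $g:[0,H(p)]\to\mathbb R$.*

In condition 2 it suffices to split one cluster into equal parts, as in the experiments of [1]. Indeed, for rational $\theta$, repeated splits of this kind take $P$ and $P^\theta$ to a common table, and stability handles the remaining $\theta$.

Theorem 3 shows that Example 1 does not come from a defect of one formula. No stable combination of pair counts, generalized entropies, normalizations and chance corrections avoids both biases, unless it reduces to a function of Shannon's mutual information.

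Stability is uniform in the number of clusters. Ordinary continuity suffices if we also require that merging clusters never raises the score. We say that $f$ *obeys data processing* if $f(PK)\le f(P)$ for every row-stochastic matrix $K$.

**Theorem 4.** *Let $f$ be a size-based index that is continuous on the $r\times c$ tables, zero columns allowed, for each fixed $c$. Then $f$ obeys data processing if and only if $f=g\circ I$ for a continuous nondecreasing $g$.*

In both theorems $g$ may depend on $p$. This allows the normalization $I/H(p)$, known as homogeneity [18]. A symmetric normalization is impossible, which complements the argument for asymmetry in [5].

**Corollary 1.** *Suppose that $f$ is defined for all $p$, satisfies the conditions of Theorem 3 for each $p$, and has $f(P)=f(P^{\mathsf T})$ whenever $P$ has at least two nonzero columns. Then $f=g\circ I$ for a single continuous $g$. If in addition all perfect matches receive the same score, then $f$ is constant.*

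### 5.2. Bias in a Fixed Direction

A user may want random splitting to be penalized, and ask only that it never be rewarded. Mutual information governs these indices too. Let $P^{(\ell)}$ be the table obtained by splitting every cluster into $\ell$ equal parts.

**Theorem 5.** *Let $f$ be a stable size-based index that is never NCinc. Then there is a continuous $g$ such that, for every $P$,*
$$f(P)\ \ge\ \lim_{\ell\to\infty}f(P^{(\ell)})\ =\ g(I(P)).$$
*If $f$ is never NCdec, the same holds with the inequality reversed.*

So the part of the score that survives random splitting depends on mutual information alone. The function $g$ may be constant.

### 5.3. Finitely Many Objects

Now let the $Np_i$ be integers, and let $\mathcal T_N(k)$ be the set of tables $P$ with at most $k$ columns and $NP$ integral. Write $\widehat P^\theta$ for the random table produced by the coin flips described after Definition 2. The next theorem applies to any size-based index, including one that depends on $N$.

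**Theorem 6.** *Let $2\le c\le N^{1/3}$ be an integer and let $f$ be a size-based function on $\mathcal T_N(4c^2)$. Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $|f(P)-f(Q)|\le\omega(d(P,Q))$. Define the largest NC bias*
$$\beta=\sup\big|\mathbb Ef(\widehat P^\theta)-f(P)\big|,$$
*where $P\in\mathcal T_N(c)$ and $\theta$ has at most $4c^2$ pieces in total. Then there is a function $g$ with $|g(x)-g(y)|\le2\omega(|x-y|/p_{\min})$ such that*
$$|f(P)-g(I(P))|\le\beta+\omega\!\left(\frac{211\,r^2}{p_{\min}\log c}\right)\qquad\text{for all }P\in\mathcal T_N(c).$$
*For $f=I$ itself, $\beta\le6rc^2/N$.*

Thus the largest NC bias of an index is at least its distance from the functions of mutual information with this modulus of continuity, less an error term. For a fixed continuous $\omega$, the error tends to zero as $c$ grows.

## 6. Examples Showing That the Hypotheses Are Needed

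Each index below lacks one hypothesis of Theorem 3 and is not a function of $I$. Write $t(P)=\sum_{ij}P_{ij}^2$.

1. *Size dependence.* Purity, $\sum_j\max_iP_{ij}$, is stable, always NCneu, and obeys data processing. It gives the candidates of Example 2 the scores $5/8$ and $1/2$.
2. *Continuity.* Let $f(P)=1$ if some nonzero column has a zero entry, and $f(P)=0$ otherwise. This index is size-based, since it compares the number of positive cells with $r$ times the number of clusters. It is always NCneu and obeys data processing.
3. *Constant baseline.* The index $I+t$ is stable and size-based. It is NCdec for every nontrivial scheme, so it has no GT bias.
4. *No GT bias.* The ARI is stable and size-based, and has a constant baseline. The same holds for $I\cdot t$, whose GT bias is milder. It is NCneu on independent tables and NCdec on all others, so it falls under Theorem 5.

The first two examples also show that both hypotheses of Theorem 4 are needed.

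## 7. Conclusions

Among stable size-based indices, the functions of Shannon's mutual information are exactly those with a constant baseline and no GT bias. The reason is that mutual information is the only stable feature of a profile that survives random splitting. A user who wants a stable index with any other behaviour must accept a reaction to the number of clusters, or use more of the contingency table than its sizes.

The results have three limits. First, neutrality is not always desirable, since a neutral index does not prefer the ground truth to its own refinements. Second, the constants in Theorems 1 and 6 are large, so these theorems describe asymptotic behaviour and do not give useful numerical bounds at ordinary sample sizes. Third, we do not know whether stability in Theorem 3 can be weakened to continuity for each fixed number of clusters without assuming data processing.

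## Appendix A. Proofs

**Proof of Lemma 1.** Let $\eta(v)=|v|H(v/|v|)$, with $\eta(0)=0$. This function is nonnegative, concave and homogeneous, hence superadditive. Together with the bound on the entropy of a mixture, this gives
$$\eta(v)\le\eta(v+w)\le\eta(v)+|w|\log r+\eta(|v|,|w|).$$
Align $P$ and $Q$ optimally and let $v_j$ be the entrywise minimum of $P_j$ and $Q_j$. Sum over $j$ and use superadditivity on the last term. Both $\sum_j\eta(P_j)$ and $\sum_j\eta(Q_j)$ then exceed $\sum_j\eta(v_j)$ by an amount between $0$ and $\delta\log r+H(\delta,1-\delta)$. ∎

Theorem 1 needs two further lemmas.

**Lemma 2.** *Let $L\ge1$ and $S=S_1+S_2$, where $S_1$ is uniform on $[L,2L]$ and $S_2$ is independent and uniform on $[0,1]$. Let $Y,Y'$ be bounded nonnegative random variables independent of $S$. There is a function $G$, supported in a compact subset of $(-\infty,2L]$, such that for every continuous $\psi:\mathbb R\to\mathbb R$,*
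$$\mathbb E\psi(S-Y)-\mathbb E\psi(S-Y')=\int\big(\psi(x)-\psi(x+1)\big)G(x)\,dx,\tag{2}$$
*and*
$$\|G\|_1\le|\mathbb EY-\mathbb EY'|+\frac{\mathbb EY^2+\mathbb EY'^2}{L}.\tag{3}$$

**Proof.** Let $\alpha$ be the density of $S_1$, and put
$$D(y)=\Pr(Y>y)-\Pr(Y'>y),\qquad G(x)=\int_0^\infty\alpha(x+y)D(y)\,dy.$$
The support of $G$ is as claimed. The function $\Psi(y)=\mathbb E\psi(S-y)=\mathbb E\int_{S_1-y}^{S_1-y+1}\psi$ has derivative
$$\Psi'(y)=\int\big(\psi(x)-\psi(x+1)\big)\alpha(x+y)\,dx.$$
Since $\mathbb E\Psi(Y)-\mathbb E\Psi(Y')=\int_0^\infty\Psi'(y)D(y)\,dy$, Fubini's theorem gives (2).

Next, $\int_0^\infty D=\mathbb EY-\mathbb EY'$ and $\|\alpha(\cdot+y)-\alpha\|_1\le2y/L$. Therefore
$$\big\|G-(\mathbb EY-\mathbb EY')\alpha\big\|_1\le\int_0^\infty\frac{2y}L\big(\Pr(Y>y)+\Pr(Y'>y)\big)\,dy=\frac{\mathbb EY^2+\mathbb EY'^2}L,$$
which gives (3). ∎

**Lemma 3.** *For nonnegative $v\in\mathbb R^r$, let $\sigma_i=v_1+\dots+v_i$ and $\sigma_0=0$. Let $\xi$ be uniform on $[0,1)$ and put $\hat v_i=\lfloor\sigma_i+\xi\rfloor-\lfloor\sigma_{i-1}+\xi\rfloor$. Then $\hat v_i\in\{\lfloor v_i\rfloor,\lceil v_i\rceil\}$ and $|\hat v|\in\{\lfloor|v|\rfloor,\lceil|v|\rceil\}$. If $\varphi$ is affine on each interval $[k,k+1]$, $k\in\mathbb Z$, then $\mathbb E\varphi(\hat v_i)=\varphi(v_i)$ and $\mathbb E\varphi(|\hat v|)=\varphi(|v|)$.*

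**Proof.** The entry $\hat v_i$ counts the integers in a half-open interval of length $v_i$, and $|\hat v|=\lfloor|v|+\xi\rfloor$. This gives the possible values. Since $\mathbb E\lfloor x+\xi\rfloor=x$, the means are $v_i$ and $|v|$. The last claim follows because $\varphi$ is affine between the two possible values. ∎

**Proof of Theorem 1.** If $\delta_n\ge1$, take $Q=P$, $Q'=P'$, and let $T=T'$ be the one-column table. So assume $\delta_n<1$, which implies $\log n>420r^2$. Set
$$L=\Big\lfloor\frac{\log n}{40r}\Big\rfloor,\qquad M=2^{2L+1},\qquad J=(\sqrt n+1)(M+1)^r,\qquad R=4rn^{3/4},$$
$$\gamma=|I(P)-I(P')|+\frac{4r}L,\qquad s=\frac{\gamma+2R/n}{p_{\min}},\qquad m=(1-s)n.$$
Here $L\ge1$, so $M+1\le2^{4L}$. Since $r+3\le5r/2$,
$$2rJM^3\le4r\sqrt n\,(M+1)^{r+3}\le4r\sqrt n\,2^{10rL}\le R.\tag{4}$$
Also $2^{-L}\le1/L\le80r/\log n$ and $n^{-1/4}\le3/\log n$. Hence
$$s+\frac Rn+r2^{-L}\le\frac1{p_{\min}}\Big(|I(P)-I(P')|+\frac{400r^2+36r}{\log n}\Big)\le\delta_n.\tag{5}$$
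In particular $m>0$.

We will build two lists of columns $X,X'$, each of total mass $n$. For $k=1,\dots,M$ let $\varphi_k(x)=\max(0,1-|x-k|)$. For a nonnegative column $v$ with $|v|\le M$, put
$$\operatorname{col}_k(v)=\varphi_k(|v|),\qquad\partial_k(v)=\sum_i\varphi_k(v_i)-\varphi_k(|v|).$$
Extend these to lists of columns by summation, and to measures on columns by integration. For a list of integer columns, $\operatorname{col}_k$ is the number of columns of size $k$, and $\partial_k$ is the number of cells of size $k$ minus the number of columns of size $k$. So two such lists have the same profile if they agree on every $\operatorname{col}_k$ and $\partial_k$.

*Step 1: an exact identity between measures.* Let $Y$ take the value $-\log z_{ij}$ with probability $P_{ij}$, and define $Y'$ from $P'$ in the same way. Then $\mathbb EY=H(p)-I(P)$, and $\mathbb EY^2\le2r$ because $z\log^2z\le2$ on $[0,1]$. The same holds for $Y'$. So Lemma 2 gives a function $G$ with $\|G\|_1\le\gamma$. Let $G^+$ and $G^-$ be its positive and negative parts.

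Define finite measures on columns as follows.

- For each column $j\ge1$ of $P$, let $\mu_j$ be the image of the measure $mq_j2^{-x}\Pr(S\in dx)$ under $x\mapsto2^xz_j$. Define $\mu'_j$ from $P'$ likewise.
- Let $\mu_0$ be the image of $mG^-(x)2^{-x-1}dx$ under $x\mapsto2^x(e_1+e_2)$. Define $\mu'_0$ likewise with $G^+$.

All these columns have size at most $M$, and
$$\int v\,d\mu_j=mP_j\quad(j\ge1),\qquad\int|v|\,d\mu_0+\int|v|\,d\mu_0'\le\gamma n.\tag{6}$$
Fix $k$ and put $\psi(x)=2^{-x}\varphi_k(2^x)$. Then
$$\sum_{j\ge1}\operatorname{col}_k(\mu_j)=m\,\mathbb E\psi(S)=\sum_{j\ge1}\operatorname{col}_k(\mu'_j).\tag{7}$$
Since $\varphi_k(0)=0$ and $2^{-x}\varphi_k(2^xz)=z\,\psi(x+\log z)$ for $z>0$,
$$\sum_{j\ge1}\partial_k(\mu_j)=m\big(\mathbb E\psi(S-Y)-\mathbb E\psi(S)\big),$$
and similarly for $P'$. Moreover
$$\partial_k(\mu_0')-\partial_k(\mu_0)=m\int\big(\psi(x)-\psi(x+1)\big)G(x)\,dx.$$
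By (2), we conclude that
$$\sum_{j\ge0}\partial_k(\mu_j)=\sum_{j\ge0}\partial_k(\mu'_j).\tag{8}$$

*Step 2: rounding.* Replace each $\mu_j$ by the measure $\nu_j(u)=\int\Pr(\hat v=u)\,d\mu_j(v)$ on integer columns, and likewise each $\mu'_j$. By Lemma 3, sizes remain at most $M$ and (6), (7), (8) remain true.

Let $X$ contain $\lfloor\nu_j(u)\rfloor$ copies of $u$, for each $j\ge0$ and each $u\ne0$. The copies with $j\ge1$ are the *main* columns, and $j$ is their *source*. All other columns, including those added below, are *auxiliary*. Define $X'$ in the same way.

On each side there are at most $J$ pairs $(j,u)$, and each loses weight less than 1. So the main columns lose total mass at most $JM\le R$. Since $|\partial_k(u)|\le r$, (8) gives
$$|\Delta_k|\le2rJ,\qquad\text{where }\Delta_k=\partial_k(X)-\partial_k(X').$$

*Step 3: making every $\Delta_k$ zero.* For $k\ge2$, appending the column $(k-1)e_1+e_2$ to a list lowers $\partial_k$ by one. It raises $\partial_{k-1}$ and $\partial_1$ by one each, so it raises $\partial_1$ by two when $k=2$.

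Process $k=M,M-1,\dots,2$ in turn. If the current $\Delta_k$ is positive, append $\Delta_k$ copies of this column to $X$. Otherwise append $-\Delta_k$ copies to $X'$. When $k$ is processed, $|\Delta_k|\le2rJ(M-k+1)$. So the total mass appended is at most $2rJM^3\le R$, by (4).

Now $\Delta_k=0$ for all $k\ge2$. Every integer column $u$ of size at most $M$ satisfies $\sum_kk\,\partial_k(u)=0$, so $\Delta_1=0$ as well. By (6), the auxiliary columns of the two lists together have mass at most $\gamma n+R$.

*Step 4: equalizing the column sizes.* For each $k$, append copies of $ke_1$ to the list with fewer columns of size $k$, until the two numbers agree. This changes no $\partial_k$, so the lists now have the same profile.

We bound the mass appended to $X$. Let $\lambda_k$ be the common value in (7). The list $X'$ has at most $\lambda_k$ main columns of size $k$. The list $X$ has $\lambda_k-\varepsilon_k$ of them, where $\varepsilon_k\ge0$ and $\sum_kk\varepsilon_k\le R$ by Step 2. So the mass appended to $X$ is at most $R$ plus the auxiliary mass that $X'$ had before this step. The same holds with the lists exchanged. Each list therefore has auxiliary mass at most
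$$\gamma n+2R=s\,p_{\min}\,n.$$

*Step 5: restoring the row sums.* In each list, the sum of row $i$ is an integer that is at most $mp_i+sp_{\min}n\le np_i$. Append copies of $e_i$ until it equals $\lfloor np_i\rfloor$. The lists had equal total mass, so they receive equally many unit columns and their profiles remain equal. Finally, append the columns $(np_i-\lfloor np_i\rfloor)e_i$, $i=1,\dots,r$, to both lists.

Put $T=X/n$ and $T'=X'/n$. These tables lie in $\mathcal T(p)$, have the same profile, and have at most $n+r\le2n$ columns. Each entry of $NT$ and $NT'$ is either an integer multiple of $N/n$ or of the form $Np_i-(N/n)\lfloor np_i\rfloor$. This proves claims 1 and 3.

*Step 6: the splittings.* By (6), the main columns of $X$ with source $j$ have total mass at most $nq_j$. So we may split $P_j$ into one piece $|u|z_j/n$ for each such column $u$, and one remainder. This defines $Q$, which has at most $n+\sqrt n\le2n$ columns.

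Each such $u$ is a rounding of $2^xz_j$ for some $x\ge L$. Hence $|u|\ge2^L$ and $\big\|u-|u|z_j\big\|_1\le r+1\le2r$. These two vectors have equal mass, so
$$\sum_i\min(u_i,|u|z_{ij})\ge|u|-r\ge|u|(1-r2^{-L}).$$
The main columns have total mass between $m-R$ and $n$. Aligning each with its piece and using (5), we get
$$d(Q,T)\le1-\frac{m-R}n+r2^{-L}=s+\frac Rn+r2^{-L}\le\delta_n.$$
The same argument gives $Q'$. ∎

**Proof of Theorem 2.** Let $z$ have two entries $1/4$ and eight entries $1/16$. Let $z'$ have one entry $1/4$, five entries $1/8$ and four entries $1/32$. With $F(y)=\sum_iy_i\log^2y_i$,
$$H(z)=H(z')=3,\qquad F(z)=10,\qquad F(z')=39/4.$$
Let the columns of $P$ be the ten cyclic shifts of $z/10$, and those of $P'$ the ten cyclic shifts of $z'/10$. Both tables lie in $\mathcal T(p)$ and have mutual information $\log10-3$.

For a table $T$ with column sizes $t_k$ and compositions $y_k$, define
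$$\Phi(T)=\sum_{ik}T_{ik}\log^2T_{ik}-\sum_kt_k\log^2t_k+6\sum_kt_k\log t_k.$$
This depends only on the profile. Substituting $T_{ik}=t_ky_{ik}$ gives
$$\Phi(T)=\sum_kt_k\Big(F(y_k)+2\big(H(y_k)-3\big)\log\frac1{t_k}\Big).$$

Suppose $T$ has at most $C\ge2$ columns and $d(T,Q)\le\delta$ for a splitting $Q$ of $P$. After alignment, each $Q_k$ is a multiple, possibly zero, of a shift $z^{(k)}$ of $z$. Then $\|T_k-t_kz^{(k)}\|_1\le2\|T_k-Q_k\|_1$, so
$$\sum_kt_k\|y_k-z^{(k)}\|_1\le4\delta.$$
The functions $H$ and $F$ are symmetric, bounded on the simplex, and smooth near the positive vectors $z$ and $z'$. So there is a constant $\Lambda$ such that $|H(y)-H(w)|$ and $|F(y)-F(w)|$ are at most $\Lambda\|y-w\|_1$, for every $y$ and every shift $w$ of $z$ or $z'$.

Columns with $t_k\ge C^{-2}$ have $\log(1/t_k)\le2\log C$. The other columns contribute at most $2(\log C)/C$ to $\sum_kt_k\log(1/t_k)$, and $|H(y_k)-3|\le3$ always. Therefore
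$$|\Phi(T)-10|\le4\Lambda\delta(1+4\log C)+\frac{12\log C}C.$$
The same bound holds for $|\Phi(T')-39/4|$ when $T'$ has at most $C$ columns and is within $\delta$ of a splitting of $P'$. If the profiles agree, then $\Phi(T)=\Phi(T')$, so the right side is at least $1/8$. For large $C$ this forces $\delta\ge\kappa/\log C$. ∎

**Proof of Theorem 3.** *1 implies 2.* Let $P$ have column sums $q$. The table $pq^{\mathsf T}$ has the same column sums, and each of its splittings is again a product table. By the constant baseline, every scheme is NCneu at $pq^{\mathsf T}$. As there is no GT bias, every scheme is NCneu at $P$.

*2 implies 3.* Let $\omega(\delta)=\sup\{|f(P)-f(Q)|:d(P,Q)\le\delta\}$, which tends to $0$ with $\delta$. Given $P,P'$, apply Theorem 1 with $n$ large. Since $f(P)=f(Q)$, $f(P')=f(Q')$ and $f(T)=f(T')$, we get $|f(P)-f(P')|\le2\omega(\delta_n)$. So for every $\varepsilon>0$,
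$$|f(P)-f(P')|\le2\omega\big(|I(P)-I(P')|/p_{\min}+\varepsilon\big).\tag{9}$$
Hence $f=g\circ I$ with $g$ uniformly continuous on the range of $I$. That range is $[0,H(p)]$, because the tables
$$B_\lambda=\big[\,\lambda\operatorname{diag}(p),\ (1-\lambda)p\,\big],\qquad0\le\lambda\le1,$$
have $I(B_\lambda)=\lambda H(p)$.

*3 implies 1.* This follows from $I(pq^{\mathsf T})=0$ and $I(P^\theta)=I(P)$. ∎

**Proof of Theorem 4.** Sufficiency is the data processing inequality for $I$. For necessity, suppose $f$ obeys data processing. Fix a table $P$ with $c$ columns, and let $\rho$ be its smallest positive entry. Let $T$ be any table within distance $\delta$ of a splitting $Q$ of $P$, where $0<\delta<\rho$. We claim that $f(T)\to f(P)$ as $\delta\to0$, uniformly in $T$ and $Q$.

Align $T$ and $Q$ optimally and write $Q_k=\theta_kP_{j(k)}$. For padding columns of $Q$, take $\theta_k=0$ and $j(k)=1$.

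*Lower bound.* Merge the columns of $T$ that have the same $j(k)$. This gives an $r\times c$ table $\bar T$ with $\|\bar T-P\|_1\le2\delta$. So $f(T)\ge f(\bar T)$, and $f(\bar T)\to f(P)$ by continuity.

*Upper bound.* Put $\varepsilon=\delta/\rho$, and
$$u_k=\sum_i(Q_{ik}-T_{ik})^+,\qquad\theta'_k=(\theta_k-u_k/\rho)^+.$$
Then $\theta_k'P_{j(k)}\le T_k$ entrywise. Indeed, a positive entry of the left side is at most $Q_{ik}-u_k\le T_{ik}$. Since $\sum_ku_k\le\delta$, the $\theta'_k$ with $j(k)=j$ sum to at least $1-\varepsilon$, for each $j$. Decrease them until each of these sums equals $1-\varepsilon$.

The matrix $W$ with columns $T_k-\theta_k'P_{j(k)}$ is then nonnegative, with row sums $\varepsilon p$. Hence $T=P_\varepsilon K$, where
$$P_\varepsilon=\big[\,(1-\varepsilon)P,\ \varepsilon\operatorname{diag}(p)\,\big]$$
and $K$ is the row-stochastic matrix with $K_{jk}=\theta'_k\mathbf 1\{j(k)=j\}/(1-\varepsilon)$ for $j\le c$ and $K_{c+i,k}=W_{ik}/(\varepsilon p_i)$. So $f(T)\le f(P_\varepsilon)$, and $f(P_\varepsilon)\to f(P)$ by continuity on the $r\times(c+r)$ tables. This proves the claim.

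Now let $I(P)=I(P')$, and let $T_n,T'_n$ be the tables given by Theorem 1. Then $\delta_n\to0$, so
$$f(P)=\lim f(T_n)=\lim f(T'_n)=f(P').$$
Thus $f=g\circ I$, where $g(\lambda H(p))=f(B_\lambda)$ is continuous in $\lambda$. For $\lambda'<\lambda$, the table $B_{\lambda'}$ is obtained from $B_\lambda$ by moving a fraction $1-\lambda'/\lambda$ of each of the first $r$ columns to the last. So $g$ is nondecreasing. ∎

**Proof of Corollary 1.** Write $f=g_p\circ I$ on $\mathcal T(p)$. Given $p$ and $p'$, let $q=(p_ip'_k)_{i,k}$. Splitting every column of $\operatorname{diag}(p)$ in proportions $p'$ gives a table with column sums $q$ and mutual information $H(p)$. Its convex combinations with $pq^{\mathsf T}$ have the same margins, and their mutual informations fill $[0,H(p)]$. By symmetry, $g_p=g_q$ on $[0,H(p)]$. Likewise $g_{p'}=g_q$ on $[0,H(p')]$. So all the $g_p$ are restrictions of one continuous $g$.

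A perfect match scores $g(H(p))$, and $H(p)$ takes every positive value. If these scores are all equal, then $g$ is constant. ∎

**Proof of Theorem 5.** Let $\omega$ be as in the proof of Theorem 3. Any two tables are joined by a segment of length at most 1, so a stable index is bounded. Put $f_\infty(P)=\inf_\theta f(P^\theta)\le f(P)$.

Given $P,P'$ and $\varepsilon>0$, choose splittings $P_1,P_1'$ whose scores are within $\varepsilon$ of the two infima. Since $f$ is never NCinc, every further splitting of $P_1$ or $P_1'$ has the same property. Apply Theorem 1 to $P_1,P_1'$ with $n$ large. This gives
$$|f_\infty(P)-f_\infty(P')|\le\varepsilon+2\omega\big(|I(P)-I(P')|/p_{\min}+\varepsilon\big).$$
As with (9), it follows that $f_\infty=g\circ I$ with $g$ continuous.

Let $P_1$ have $k$ columns. Cut each of its columns $\theta P_j$ into $\lfloor\theta\ell\rfloor$ copies of $P_j/\ell$ and a remainder of mass less than $1/\ell$. This splitting of $P_1$ is within distance $k/\ell$ of $P^{(\ell)}$. Hence
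$$f_\infty(P)\le f(P^{(\ell)})\le f_\infty(P)+\varepsilon+\omega(k/\ell).$$
Let $\ell\to\infty$ and then $\varepsilon\to0$. For an index that is never NCdec, apply the result to $-f$. ∎

**Proof of Theorem 6.** Put $n=N/\lfloor N/c^2\rfloor$, so that $c^2\le n\le2c^2$ and $N/n$ is an integer. For $P,P'\in\mathcal T_N(c)$, Theorem 1 gives splittings $Q=P^\theta$ and $Q'$ with at most $4c^2$ columns, and tables $T,T'\in\mathcal T_N(4c^2)$ with $f(T)=f(T')$.

Each entry of $N\widehat P^\theta$ is binomial with mean $NQ_{ik}$ and variance at most $NQ_{ik}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,d(\widehat P^\theta,Q)\le\frac12\sum_{ik}\sqrt{\frac{Q_{ik}}N}\le c\sqrt{\frac rN}\le\sqrt{\frac rc}\le\frac{r^2}{\log c}.$$
Put $\zeta=211r^2/(p_{\min}\log c)$. Since $\log n\ge2\log c$, we get
$$\mathbb E\,d(\widehat P^\theta,T)\le|I(P)-I(P')|/p_{\min}+\zeta,$$
and the same for $P'$. Jensen's inequality and the subadditivity of $\omega$ now give
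$$|f(P)-f(P')|\le2\beta+2\omega(\zeta)+2\omega\big(|I(P)-I(P')|/p_{\min}\big).\tag{10}$$

Define
$$g(x)=\beta+\omega(\zeta)+\min_{P'\in\mathcal T_N(c)}\Big(f(P')+2\omega\big(|x-I(P')|/p_{\min}\big)\Big).$$
Subadditivity gives the stated modulus of continuity. Taking $P'=P$ gives $g(I(P))\le f(P)+\beta+\omega(\zeta)$, and (10) gives $g(I(P))\ge f(P)-\beta-\omega(\zeta)$.

Finally, let $f=I$, and discard pieces of probability zero. For each nonempty cell $(i,j)$, let $\hat\theta_{ij}$ be the empirical distribution of its objects over the $m_j$ pieces of cluster $j$. Let $\hat\theta_j$ be the corresponding distribution for the whole cluster. By the chain rule,
$$0\le I(\widehat P^\theta)-I(P)=\sum_{ij}P_{ij}\,\mathrm{KL}(\hat\theta_{ij}\|\hat\theta_j)\le\sum_{ij}P_{ij}\,\mathrm{KL}(\hat\theta_{ij}\|\theta_j).$$
We have $\mathrm{KL}\le\chi^2/\ln2$ and $\mathbb E\chi^2(\hat\theta_{ij}\|\theta_j)=(m_j-1)/(NP_{ij})$. Therefore $\beta\le4rc^2/(N\ln2)\le6rc^2/N$. ∎
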